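# The Critical Margin for Finite Convergence of On-line BP Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study on-line backpropagation (BP) with one hidden layer of odd sigmoidal neurons, where both layers are trained and patterns already fitted are skipped. For the procedure of Shao, Wu and Yang, which divides the learning rate of each hidden neuron by its output weight, we find the exact normalized margin above which the perceptron convergence theorem holds. Above it, training stops for all widths, learning rates, initial weights and orders of presentation, with no boundedness assumption. At every smaller positive margin, training can go on forever. The critical margin is $1/3$ for tanh and $(4\sqrt2-5)/7$ for the arctangent, and we give a formula for every S-shaped sigmoid with a tail index. For tanh, $1/3$ is also the critical margin of BP with constant learning rates when the output weights are clipped from below at a small positive value. Without control of their signs, cyclic BP with tanh can fail at every margin below 1.

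**Key words:** on-line BP algorithms; finite convergence; linearly separable training patterns; critical margin; saturation.

**MSC(2020):** 68T07

## 1. Introduction

The perceptron rule stops after finitely many corrections on linearly separable patterns, whatever the initial weights, learning rate and order of presentation [1, 2]. Gradient methods without hidden neurons have similar guarantees [3, 4]. For networks with a hidden layer, Gori and Tesi [5] related linear separability to the absence of local minima, and Gori and Maggini [6] proposed a counterpart of the perceptron theorem. Shao, Wu and Yang [7] pointed out an error in that proof. They established finite convergence under two hypotheses on the run itself: the output weights stay positive, and one hidden weight vector stays bounded. The second hypothesis assumes away saturation, which is the main difficulty.

Later work also avoids saturation. The theorems for arbitrary width in [8–10] fix the output layer and require the derivative of the activation to be bounded away from zero. Results that admit sigmoids, such as [11], concern wide and suitably initialized networks.

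We show that for saturating networks the answer depends on whether the normalized margin $\gamma$ exceeds an explicit number $\gamma^*$. For tanh our results are the following.

- If $\gamma>1/3$, the procedure of [7] always stops, and neither hypothesis is needed. The number of corrections has a bound independent of the dimension and of the number of patterns (Theorem 1).
- If $\gamma>1/3$, BP with arbitrary constant learning rates always stops when the output weights are clipped from below at a positive value. Without clipping, a run whose output weights change sign only finitely often either stops or has all its output weights tend to zero (Theorem 2).
- For every $0<\gamma<1/3$ there are training sets on which these procedures fail from an open set of initial weights. For the procedure of [7] this holds for all widths, rates and orders (Theorem 3). The constant-rate example uses one hidden neuron, a small output rate, a small clipping level and presentation in epochs (Theorem 4).

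The mechanism is as follows. The output weights grow at most like the square root of the training time, so each hidden neuron must be wrong or undecided during a fixed share of that time. A saturated neuron is moved mainly by the patterns nearest to its hyperplane. It therefore acts like a perceptron whose correction threshold is set by its own worst error. Repeating Novikoff's estimate [2] with this threshold gives a contraction exactly when $\gamma>\gamma^*$.

Section 2 describes the procedures. Section 3 proves convergence above $\gamma^*$, and Section 4 proves failure below it. The Appendix shows that the sign condition in Theorem 2 cannot be dropped.

## 2. Preliminaries

We use the network of [7]. It has hidden weight vectors $W_1,\dots,W_p\in R^m$ and output weights $V=(v_1,\dots,v_p)^T$. For an input $U$, put
$$a_i=W_i^TU,\qquad H=(f(a_1),\dots,f(a_p))^T,\qquad a_0=V^TH .$$
The output is $f(a_0)$. The sigmoid $f$ has the following properties.

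**Property 1** $f$ is odd and continuously differentiable, and $\lim_{x\to\infty}f(x)=1$.

**Property 2** $f'$ is positive, and is nonincreasing on $[0,\infty)$.

**Property 3** There is a *tail index* $\rho\in[1,\infty]$ such that $\lim_{x\to\infty}f'(x)/f'(bx)=b^\rho$ for all $0<b<1$, where $b^\infty=0$.

Property 3 says that $f'$ is regularly or rapidly varying [12]. We have $\rho=\infty$ for tanh and erf, and $\rho=2$ for $\frac2\pi\arctan x$ and $x/(1+|x|)$. The function $g=f/f'$ is odd and increasing. Since $xf'(x)/2\le f(x)-f(x/2)$ for $x>0$,
$$xf'(x)\to0\quad(x\to\infty).\tag{1}$$

The training pairs $\{\xi^q,O^q\}_{q=1}^Q\subset R^m\times\{\pm1\}$ are presented in any order in which each occurs infinitely often. We normalize $\max_q\|\xi^q\|=1$, which only rescales the hidden weights and their learning rate. As $f$ is odd, we may replace $\{\xi^q,O^q\}$ by $\{O^q\xi^q,1\}$. We call the vectors $O^q\xi^q$ the *patterns*, and write $U^k$ for the one presented at step $k$.

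**Definition 1** *The margin of the training set is $\gamma=\max_{\|A\|=1}\min_q O^qA^T\xi^q$. The set is linearly separable if $\gamma>0$, and $A$ then denotes the maximizing vector.*

Fix a tolerance $0<\varepsilon<2/3$ and let $M=f^{-1}(1-\varepsilon)$. Step $k$ is *effective* if $1-f(a_0^k)\ge\varepsilon$, that is, if $a_0^k\le M$. Put
$$c(x)=\begin{cases}(1-f(x))f'(x),&x\le M,\\0,&x>M,\end{cases}\qquad c_k=c(a_0^k),\qquad s_k=\sum_{j<k}c_j .$$
Then $0\le c_k\le\bar c:=2f'(0)$. On-line BP for the squared error takes the form
$$W_i^{k+1}=W_i^k+\mu_i^kc_kf'(a_i^k)U^k,\tag{2}$$
$$V^{k+1}=V^k+\eta c_kH^k.\tag{3}$$
Given constants $\mu,\eta>0$, we consider three procedures.

- The **normalized procedure** has $\mu_i^k=\mu$. It is the procedure (6)–(7) of [7].
- The **ordinary procedure** has $\mu_i^k=\mu v_i^k$. It is on-line gradient descent with constant rates $\mu$ and $\eta$.
- The **clipped procedure** has $\mu_i^k=\mu v_i^k$ and a constant $v_{\min}>0$. It starts with all $v_i^0\ge v_{\min}$ and replaces (3) by $v_i^{k+1}=\max\{v_i^k+\eta c_kf(a_i^k),\,v_{\min}\}$.

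A run *converges finitely* if it has only finitely many effective steps. Equivalently, it reaches weights at which every training pair has error less than $\varepsilon$.

**Definition 2** *The critical margin of $f$ is*
$$\gamma^*=\frac{\kappa}{2+\kappa},\qquad\text{where}\quad\kappa=\sup_{0<b<1}\frac{b-b^\rho}{1+b^\rho}.$$

For $\rho=\infty$ we get $\kappa=1$ and $\gamma^*=1/3$. For $\rho=2$ we get $\kappa=(\sqrt2-1)/2$ and $\gamma^*=(4\sqrt2-5)/7\approx0.094$. Only $\rho=1$ gives $\gamma^*=0$. Throughout, we write
$$K=\frac{1-\gamma}{2\gamma}.$$
Thus $\kappa K<1$ if $\gamma>\gamma^*$, and $\kappa K>1$ if $0<\gamma<\gamma^*$.

## 3. Convergence of the on-line BP above the critical margin

Let $\Gamma=\{u:\|u\|\le1,\ A^Tu\ge\gamma\}$. This convex set contains all the patterns.

**Lemma 1** *If $z,u\in\Gamma$, then $z^Tu\ge-K\|z\|^2$.*

**Proof** If $\gamma=1$, then $z=u=A$. Otherwise $K>0$, and
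$$\|2Kz+u\|\ge A^T(2Kz+u)\ge(2K+1)\gamma=1\ge\|u\|.$$
Squaring gives the assertion. □

**Lemma 2** *Let $0<\delta<1$ and $B\ge2$. For all sufficiently large $D$,*
$$\frac aD\le\kappa+\delta+(1+\kappa)\frac{g(a)}{g(D)}\qquad(-D\le a\le BD).$$

**Proof** Write $x=a/D$ and $\varphi_D(x)=g(xD)/g(D)$.

Suppose $\rho<\infty$. The increasing functions $\varphi_D$ converge pointwise to the continuous function $\operatorname{sgn}(x)|x|^\rho$, and hence uniformly on $[-1,B]$. It suffices to check that
$$x\le\kappa+(1+\kappa)\operatorname{sgn}(x)|x|^\rho .$$
For $-1\le x\le0$ this follows from $(1+\kappa)|x|^\rho\le|x|+\kappa$. For $0<x<1$ it is the definition of $\kappa$. For $x\ge1$ it is clear.

Suppose $\rho=\infty$, so that $\kappa=1$. On $[-1,-1+\delta]$ use $\varphi_D\ge-1$. On $[-1+\delta,0]$ we have $\varphi_D\to0$ uniformly. On $[0,1+\delta]$ use $\varphi_D\ge0$. On $[1+\delta,B]$ we have $\varphi_D\to\infty$ uniformly. □

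The next lemma is the main step. It bounds the motion of a single hidden neuron.

**Lemma 3** *Let $\gamma>\gamma^*$. There is $\theta=\theta(f,\gamma)\in(0,1)$, and for every $C\ge1$ there is $L_0=L_0(f,\gamma,C)$, such that the following holds for all $L\ge L_0$. Let*
$$w_{k+1}=w_k+h_ku_k\quad(0\le k<n),\qquad u_k\in\Gamma,\quad 0\le h_k\le\theta L,\quad\|w_0\|\le\theta L .$$
*Put $a_k=w_k^Tu_k$, $P_k=\sum_{j<k}h_j$ and $T_k=\sum_{j<k}h_j/f'(a_j)$. If*
$$\sum_{j=l}^{k-1}h_jg(a_j)\le CL^2+\theta T_k\qquad(0\le l<k\le n),\tag{4}$$
*then $P_n<L$.*

**Proof** Suppose the lemma is false. For each $\theta=1/\nu$, $\nu=4,5,\dots$, there is then a constant $C=C_\nu$ that admits counterexamples with arbitrarily large $L$. By (1), we can choose one with $L\ge\nu$ and $CLf'(L/\nu)\le1/\nu$. Below, $o(\cdot)$ refers to $\nu\to\infty$ and is uniform in the step indices. For every fixed $\delta>0$ we have
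$$CL^2f'(\delta L)=o(L).\tag{5}$$
Stop each sequence at the first $n$ with $P_n\ge L$. Then $P_n\le2L$, and $P_j<L$ and $|a_j|\le2L$ for $j<n$.

Put $y_k=w_k-w_0$. Call $q\in[0,1]$ *admissible* if
$$\|y_k\|^2\le qP_k^2+o(L^2)\qquad(0\le k\le n).$$
The number 1 is admissible. Every admissible $q$ is at least $\gamma^2$, because $A^Ty_n\ge\gamma P_n$. We shall show that $\kappa Kq$ is admissible whenever $q$ is. Since $\kappa K<1$, finitely many repetitions then give a contradiction.

Let $q$ be admissible and fix $0<\delta<1$. If $P_k>\delta L/2$, Lemma 1 applied to $y_k/P_k\in\Gamma$ gives $y_k^Tu_k\ge-KqP_k-o(L)$. Otherwise $y_k^Tu_k\ge-\delta L/2$. So for large $\nu$,
$$a_k\ge-KqP_k-\delta L\qquad(0\le k<n).\tag{6}$$

Divide the indices $j<n$ into at most $1+1/\delta$ blocks according to the integer part of $P_j/(\delta L)$. Let $I=\{l,\dots,k-1\}$ lie in one block, and put $D=KqP_{k-1}+\delta L$. By (6),
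$$-D\le a_j\le(2/\delta)D\qquad\text{for all }j<k.$$

Write $T_k=T'+T''$, where $T'$ collects the terms with $|a_j|\le D$ and $T''$ those with $a_j>D$. By Property 2, $T'\le2L/f'(D)$. For large $\nu$ we have $f(D)\ge1/2$, so (4) on the range $0\le j<k$ yields
$$\tfrac12T''-T'\le CL^2+\tfrac14(T'+T'').$$
Hence $T_k\le6T'+4CL^2$. Using (4) on $I$, and then (5), we obtain
$$\frac1{g(D)}\sum_{j\in I}h_jg(a_j)\le2f'(D)(CL^2+\theta T_k)\le10CL^2f'(\delta L)+24\theta L=o(L).$$
Since $D\le(K+1)L$, Lemma 2 gives
$$\sum_{j\in I}h_ja_j\le(\kappa+\delta)D\sum_{j\in I}h_j+o(L^2).$$

For $j\in I$ we have $D\le KqP_j+(K+1)\delta L$. Also $\sum_{j<k}h_jP_j\le P_k^2/2$. Summing over the blocks, we find for every $k\le n$ that
$$2\sum_{j<k}h_ja_j\le(\kappa+\delta)\big(KqP_k^2+4(K+1)\delta L^2\big)+o(L^2).$$
On the other hand,
$$\|w_k\|^2\le\|w_0\|^2+2\sum_{j<k}h_ja_j+\sum_{j<k}h_j^2 ,$$
where $\|w_0\|=o(L)$ and $\sum_{j<k}h_j^2\le2\theta L^2=o(L^2)$. Moreover $\|y_k\|^2=\|w_k\|^2+o(L^2)$. As $\delta$ is arbitrary, $\kappa Kq$ is admissible. □

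**Lemma 4** *If (3) holds, then $\|V^k\|^2\le\|V^0\|^2+C_1s_k$, where $C_1=2\eta M+\eta^2p\bar c$.*

**Proof** We have $\|V^{k+1}\|^2-\|V^k\|^2=2\eta c_ka_0^k+\eta^2c_k^2\|H^k\|^2$, and $a_0^k\le M$ whenever $c_k\ne0$. □

**Theorem 1** *If $\gamma>\gamma^*$, the normalized procedure converges finitely for all $p,\mu,\eta$, all initial weights and all orders. The number of effective steps has a bound depending only on $f,\gamma,\varepsilon,p,\mu,\eta,\|V^0\|$ and $\min_i\|W_i^0\|$.*

**Proof** Choose $i$ with $\|W_i^0\|$ minimal. In Lemma 3 take $w_k=W_i^k$ and $h_k=\mu c_kf'(a_i^k)\le\mu\bar cf'(0)$. Then $T_k=\mu s_k$. By (3) and Lemma 4,
$$\sum_{j=l}^{k-1}h_jg(a_i^j)=\frac\mu\eta(v_i^k-v_i^l)\le\frac{2\mu}\eta\big(\|V^0\|^2+C_1s_k\big)^{1/2}\le C_2+\theta T_k$$
for a constant $C_2$. So Lemma 3 applies with $C=1$ and a sufficiently large $L$ that depends only on the listed quantities. It gives $P_k<L$ for all $k$.

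It follows that $|a_i^k|\le2L$ and $s_k\le\bar s:=L/(\mu f'(2L))$. By Lemma 4, $|a_0^k|\le B:=\sqrt{p(\|V^0\|^2+C_1\bar s)}$. Each effective step therefore has $c_k\ge\varepsilon f'(B)$, and there are at most $\bar s/(\varepsilon f'(B))$ such steps. □

With constant learning rates, the hidden steps are proportional to $v_i^k$, and Lemma 4 is too weak to control them. We need a perturbed form of the perceptron cycling theorem [13]. We derive it from a convex function of the kind used by Yafaev [14] in scattering theory.

**Lemma 5** *There are $\delta_p>0$ and a function $\Lambda$ on $R^p$, with $\|V\|^2\le\Lambda(V)\le2\|V\|^2$, such that every $V\ne0$ admits a vector $Z$ with these properties:*

*(a) $\Lambda(V)-\Lambda(V')\le Z^T(V-V')$ for all $V'$.*

*(b) For each $\sigma\in\{-1,0,1\}^p$, either $Z^T\sigma=0$, or else $|V^T\sigma|\ge\delta_p\|V\|$ and $0<Z^T\sigma/V^T\sigma\le6$.*

**Proof** Let $F$ range over the finitely many intersections of the subspaces $\sigma^\perp$, including $R^p$. Let $\pi_F$ be the orthogonal projection on $F$, and let $\alpha$ be the least nonzero value of $\|\pi_F\sigma\|$. Fix $0<t\le1/2$ with $\sqrt{pt}\le\alpha/4$, and define
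$$\Lambda(V)=\max_F\,(1+t^{\dim F})\|\pi_FV\|^2 .$$
The bounds on $\Lambda$ are clear. Let $F$ attain the maximum at $V$, and put $d=\dim F\ge1$, $Y=\pi_FV$ and $Z=2(1+t^d)Y$. Convexity of the maximizing quadratic form gives (a). Since $(1+t^d)\|Y\|^2\ge\|V\|^2$,
$$\|V-Y\|\le t^{d/2}\|Y\|,\qquad\|Y\|\ge\|V\|/\sqrt2 .$$

If $\pi_F\sigma=0$, then $Z^T\sigma=0$. Otherwise $F\cap\sigma^\perp$ has dimension $d-1$, and maximality gives
$$(1+t^d)\|Y\|^2\ge(1+t^{d-1})\Big(\|Y\|^2-\frac{(Y^T\sigma)^2}{\|\pi_F\sigma\|^2}\Big).$$
Hence
$$|Y^T\sigma|\ge\tfrac12\alpha t^{(d-1)/2}\|Y\|\ge2\sqrt p\,t^{d/2}\|Y\|\ge2|(V-Y)^T\sigma| .$$
Thus $V^T\sigma/Y^T\sigma\in[1/2,3/2]$, and (b) holds with $\delta_p=\alpha t^{(p-1)/2}/(4\sqrt2)$. □

For the ordinary and clipped procedures, put
$$h_i^k=\mu|v_i^k|c_kf'(a_i^k),\qquad P_i^n=\sum_{k<n}h_i^k,\qquad G(x)=\max_{0\le a\le x}\frac{1-f(a)}{f'(a)} .$$

**Lemma 6** *For each run of the ordinary or clipped procedure there is a constant $B$ such that, whenever $|a_i^k|\le x$ for all $i$ and all $k<n$,*
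$$\|V^n\|^2\le B+24\,\frac\eta\mu\,G(x)\sum_{i=1}^pP_i^n .\tag{7}$$
*If $\rho>1$, then $\limsup_{x\to\infty}G(x)/x\le1/(\rho-1)$, where $1/\infty=0$.*

**Proof** Set $v_{\min}=0$ for the ordinary procedure. Choose $B_0$ with $\delta_pB_0>2(M+p\eta\bar c)+v_{\min}$. Consider an effective step with $\|V^{k+1}\|\ge B_0$, and let $Z$ correspond to $V=V^{k+1}$ in Lemma 5. Put
$$\sigma_i=\operatorname{sgn}a_i^k,\qquad E=\sum_i|v_i^k|\big(1-f(|a_i^k|)\big).$$
Each output weight changes by at most $\eta\bar c$, and $(V^k)^TH^k\le M$. So
$$V^T\sigma\le M+p\eta\bar c+E.$$
If $Z^T\sigma>0$, then $V^T\sigma\ge\delta_pB_0>2(M+p\eta\bar c)$, and therefore $V^T\sigma\le2E$. Thus $Z^T\sigma\le12E$ in every case.

Next apply Lemma 5(b) to the coordinate vectors. If $Z_i\ne0$, then $|v_i^{k+1}|>2\eta\bar c+v_{\min}$. This coordinate was therefore not clipped, and $|Z_i|\le6|v_i^{k+1}|\le12|v_i^k|$. By Lemma 5(a),
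$$\Lambda(V^{k+1})-\Lambda(V^k)\le\eta c_k\big(Z^T\sigma+Z^T(H^k-\sigma)\big)\le24\eta c_kE\le24\frac\eta\mu G(x)\sum_ih_i^k .$$
Sum from the last index $k\le n$ with $\|V^k\|<B_0$, or from 0 if there is none. This gives (7) with $B=2\max\{B_0,\|V^0\|\}^2$.

The last assertion is a Karamata-type estimate. For $\tau>1$ and $a>0$,
$$1-f(a)\le(\tau-1)\sum_{j\ge0}\tau^jaf'(\tau^ja).$$
As $a\to\infty$, the ratios of consecutive terms tend uniformly to $\tau^{1-\rho}<1$. Hence $\limsup G(x)/x\le(\tau-1)/(1-\tau^{1-\rho})$. Let $\tau\to1$. □

**Theorem 2** *Let $\rho>1$ and $\gamma>\gamma^*$. There is $C_0\in(0,\infty]$, depending only on $f$ and $\gamma$ and equal to $\infty$ when $\rho=\infty$, such that the following holds whenever $p\mu\eta<C_0$, for all initial weights and all orders.*

*(a) The clipped procedure converges finitely.*

*(b) Suppose that, in a run of the ordinary procedure, each $v_i^k$ is eventually nonnegative or eventually nonpositive. Then all weights are bounded, and either the run converges finitely or $V^k\to0$.*

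*(c) A run of the ordinary procedure converges finitely if $v_i^k>0$ for all $i,k$ and $A^TW_i^0\ge0$ for at least one $i$.*

**Proof** Take $C_0=(\rho-1)\theta^2/(48\bar c^2f'(0)^2)$. The substitution $(W_i,v_i)\mapsto(-W_i,-v_i)$ preserves the ordinary procedure. After discarding finitely many steps, we may therefore assume in all cases that every $v_i^k\ge0$.

Suppose that $\max_iP_i^n$ is unbounded. For large $L$, let $n$ be the first index at which some $P_i^n\ge L$, and fix that $i$. Before step $n$, all hidden weight vectors have norm at most $2L$. Lemma 6 for the indices $k<n$, together with $\|V^n-V^{n-1}\|\le\sqrt p\,\eta\bar c$, gives
$$\max_{k\le n}\|V^k\|^2\le\frac\eta\mu\Big(\frac{48p}{\rho-1}+o(1)\Big)L^2\qquad(L\to\infty).\tag{8}$$
Since $p\mu\eta<C_0$, it follows for large $L$ that
$$h_i^k\le\mu\bar cf'(0)\|V^k\|\le\theta L\qquad(k<n).$$
With or without clipping,
$$(v_i^{j+1})^2-(v_i^j)^2\ge2v_i^j(v_i^{j+1}-v_i^j)\ge2\eta v_i^jc_jf(a_i^j)=\frac{2\eta}\mu h_i^jg(a_i^j).$$
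Summing and using (8), we obtain (4) with a constant $C$ independent of $L$. For large $L$, Lemma 3 gives $P_i^n<L$, a contradiction.

So all $P_i^n$ are bounded. Consequently each $W_i^k$ converges, and $V^k$ is bounded by Lemma 6. The numbers $c_kf'(a_i^k)$ then have a positive lower bound on the effective steps, so the sum of $v_i^k$ over these steps is finite. If there are infinitely many effective steps, it follows that $V^k\to0$. This proves (b). It also proves (a), since there $v_i^k\ge v_{\min}$.

For (c), suppose that $V^k\to0$. Then $c_k\to c(0)>0$, and (3) gives $H^k\to0$. Hence $\lim_kW_i^k$ is orthogonal to every pattern. It is then orthogonal to $A$, which lies in their span. But $A^TW_i^k$ increases strictly at each effective step. This is impossible if $A^TW_i^0\ge0$. □

## 4. Non-convergence below the critical margin

In this section $0<\gamma<\gamma^*$, so that $\kappa K>1$ and $K>1$. Choose $0<b<1$ and $b^\rho<r<b$ with $K(b-r)>1+r$. Let $\beta=\sqrt{1-\gamma^2}$, and define in $R^2$
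$$u_2=(\gamma,-\beta)^T,\qquad z=\Big(\gamma,\frac\beta{2K}\Big)^T,\qquad u_1=(1+r)z-ru_2 .$$
The pair $z,u_2$ gives equality in Lemma 1. Indeed, direct calculation shows that
$$\|z\|^2=\frac\gamma K,\qquad z^Tu_2=-\gamma,\qquad u_1^Tu_2<0,\qquad\alpha:=z^Tu_1=\gamma\Big(\frac{1+r}K+r\Big)\in(0,b\gamma).$$
The first coordinate of $u_1$ is $\gamma$, and the second lies in $(0,\beta)$. So $\{u_1,u_2\}$ has margin exactly $\gamma$.

If $\rho=\infty$, we take $r$ so small that also
$$\|u_1\|^2<\min\{\gamma,2\alpha\}.\tag{9}$$
This is possible because $\|u_1\|^2$ and $\alpha$ both tend to $\gamma/K$ as $r\to0$. Finally, fix $\delta>0$ with $(1+\delta)b^\rho<r$.

If $W=Xu_1+Yu_2$ with $0\le Y\le rX$, then $W=(1+r)Xz-(rX-Y)u_2$. These two expressions give
$$\alpha X\le W^Tu_1\le\|u_1\|^2X,\qquad W^Tu_2\le-(1+r)\gamma X.\tag{10}$$
A neuron in this cone is wrong on $u_2$. We show that a suitably started neuron never leaves it.

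**Lemma 7** *Let $\mu',B>0$. Suppose that (2) and (3) hold with $U^k\in\{u_1,u_2\}$ and $\|V^0\|\le B$, and that $\mu'\le\mu_i^k\le(1+\delta)\mu'$ for a given $i$ and all $k<n$. Write $W_i^k=X_ku_1+Y_ku_2$. There are constants $R$ and $C$ such that, if $X_0>R$ and $0<Y_0<1$, then*
$$0<Y_k\le rX_k,\qquad1+s_k\le\frac{CX_k}{f'(\|u_1\|^2X_k)}\qquad(0\le k\le n).\tag{11}$$
*These constants depend only on $f,\varepsilon,p,\eta,\mu',B$ and the numbers fixed above.*

**Proof** The letter $C$ denotes constants independent of $R$. The sequences $X_k,Y_k$ are nondecreasing and have bounded increments. For large $R$, (11) holds at $k=0$. Assume it for all indices less than $k$, and put $X=X_k$.

For $l<k$, let $S_1$ and $S_2$ be the sums of $c_j$ over those $l\le j<k$ with $U^j=u_1$ and $U^j=u_2$, respectively. If $(W_i^j)^Tu_2\le-D<0$ throughout this range, then $v_i^k-v_i^l\le\eta(S_1-f(D)S_2)$. By Lemma 4,
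$$f(D)S_2\le S_1+C\sqrt{1+s_k}.\tag{12}$$

First take $l=0$ and $D=\gamma R$, with $R$ so large that $f(D)\ge1/2$. Then $s_k\le3S_1+C\sqrt{1+s_k}$, so $1+s_k\le C(1+S_1)$. By (2) and (10), $X\ge\mu'f'(\|u_1\|^2X)S_1$. This proves the second part of (11) at $k$.

Now suppose that $Y_k>rX$. Since $\alpha<b\gamma$, we can fix $\tau>0$ with
$$(1-2\tau)(1+r)\ge1,\qquad(1+r)\alpha+2\tau\le b(1-2\tau)(1+r)\gamma .$$
Let $l<k$ be the last index with $Y_l\le(1-\tau)rX$. For large $R$ this index exists, and $Y_l\ge(1-2\tau)rX$. For $l\le j<k$ we therefore have
$$(1-2\tau)X\le Y_j/r\le X_j\le X.$$
Put $D=(1-2\tau)(1+r)\gamma X\ge\gamma X$. In this range of $j$,
$$(W_i^j)^Tu_2\le-D,\qquad0<(W_i^j)^Tu_1\le\big((1+r)\alpha+2\tau\big)X\le bD .$$
Hence $X_k-X_l\ge\mu'f'(bD)S_1$ and $Y_k-Y_l\le(1+\delta)\mu'f'(D)S_2$. By (12),
$$Y_k-Y_l\le\frac{(1+\delta)f'(D)}{f(D)f'(bD)}(X_k-X_l)+Cf'(D)\sqrt{1+s_k}.$$
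As $R\to\infty$, the fraction tends to $(1+\delta)b^\rho<r$. On the other hand, $Y_k-Y_l$ exceeds both $r(X_k-X_l)$ and $\tau rX$. For large $R$ we conclude that
$$X\le Cf'(\gamma X)\sqrt{1+s_k}\le Cf'(\gamma X)\sqrt{X/f'(\|u_1\|^2X)} .$$
We have $f'(\gamma X)\le Cf'(\|u_1\|^2X)$, by Property 3 if $\rho<\infty$ and by (9) if $\rho=\infty$. Since $f'$ is bounded, $X\le C\sqrt X$. This contradicts $X>R$ when $R$ is large. □

**Theorem 3** *Let $0<\gamma<\gamma^*$, and take the two patterns $u_1,u_2$. For all $p,\mu,\eta$ and $B$ there is $R$ with the following property. Let*
$$\|V^0\|<B,\qquad W_i^0\in\{Xu_1+Yu_2:X>R,\ 0<Y<1\}\quad(1\le i\le p).$$
*If $f=\tanh$, or if $W_1^0=\dots=W_p^0$ (which is no restriction when $p=1$), then the normalized procedure fails to converge finitely for every order of presentation.*

**Proof** Lemma 7 with $\mu'=\mu$ shows that (10) and (11) hold for every neuron at every step.

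If the vectors $W_i^0$ are equal, they remain equal, say to $W^k$. The values of $a_0$ on the two patterns are then $(\sum_iv_i^k)f((W^k)^Tu_1)$ and $(\sum_iv_i^k)f((W^k)^Tu_2)$. By (10), they cannot both be positive.

Let $f=\tanh$, and let $X$ be the coefficient of $u_1$ in $W_i^k$. Lemma 4 and (11) give $|v_i^k|\le C\sqrt X\,e^{\|u_1\|^2X}$. By (10),
$$\big|f((W_i^k)^Tu_1)+f((W_i^k)^Tu_2)\big|\le1-f(\alpha X)\le2e^{-2\alpha X}.$$
By (9), the product of these two bounds is less than $M/p$ when $R$ is large. So the values of $a_0$ on $u_1$ and $u_2$ have sum less than $M$, and they cannot both exceed $M$. □

**Theorem 4** *Let $0<\gamma<\gamma^*$, $p=1$ and $v^*=f^{-1}(1/3)$. Present the pairs $\{u_1,1\},\{-u_1,-1\},\{u_2,1\}$ in epochs, each epoch being an arbitrary permutation of the three. For every $\mu$ and every sufficiently small $\eta$, there is a nonempty open set of initial weights from which the ordinary procedure keeps $v_1^k>v^*/2$ and misclassifies $u_2$ at every step. The same holds for the clipped procedure if $v_{\min}\le v^*/2$.*

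**Proof** The patterns are $u_1,u_1,u_2$. Since $\varepsilon<2/3$, we have $v^*<M$. Choose $\omega>0$ with
$$v^*-2\omega>v^*/2,\qquad v^*+2\omega<\min\{M,(1+\delta)(v^*-2\omega)\}.$$
Let $3\eta\bar c\le\omega/2$. Start with $|v_1^0-v^*|<\omega$, $X_0>R$ and $0<Y_0<1$. We claim that $|v_1-v^*|\le\omega$ at the beginning of every epoch.

Suppose this is true up to a given epoch, which begins with $v_1=v$. Then $|v_1^k-v^*|\le2\omega$ until the end of that epoch, so Lemma 7 applies with $\mu'=\mu(v^*-2\omega)$. By (10), the hidden output is at least $f(\alpha R)$ on $u_1$ and at most $-f(\alpha R)$ on $u_2$. The change of $v_1$ during the epoch is therefore
$$\eta\big(2c(v)-c(-v)+o(1)\big)=\eta\big(f'(v)(1-3f(v))+o(1)\big),$$
uniformly as $\eta\to0$ and $R\to\infty$. Take $\eta$ small and then $R$ large. The change has the sign of $v^*-v$ whenever $\omega/2\le|v-v^*|\le\omega$, and its size is always at most $\omega/2$. This proves the claim.

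Thus $v_1^k>v^*/2$ and $(W_1^k)^Tu_2<0$ for all $k$. Clipping at a level $v_{\min}\le v^*/2$ never takes effect. □

**Remark 1** The size of the margin is used in Lemma 3 only through Lemma 1. The lower bound for admissible numbers needs only $\gamma>0$. So Theorems 1 and 2 extend, with constants depending on the training set, to any linearly separable set for which there is $K'\ge0$ with $\kappa K'<1$ and $z^Tu\ge-K'\|z\|^2$ for all patterns $u$ and all $z$ in their convex hull. Such sets can have arbitrarily small margin.

**Remark 2** The threshold is a worst-case one, as in the perceptron theorem. The examples of this section start from saturated neurons and do not estimate the probability of failure from small random weights. We do not decide the boundary case $\gamma=\gamma^*$. Nor do we decide whether, for random orders, the sign condition in Theorem 2(b) can be dropped almost surely.

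## Appendix: Sign changes cause failure at every margin below 1

**Theorem 5** *Let $f=\tanh$, $p=1$, $0<\gamma<1$ and $t=\sqrt{1-\gamma^2}/3$. Present the six patterns $(\gamma,jt)^T$, which have margin $\gamma$, cyclically in the order $j=3,2,1,-3,-2,-1$. For every $\mu$ and every sufficiently small $\eta$, there is a nonempty open set of initial weights from which the ordinary procedure misclassifies three of the six patterns at every step.*

**Proof** Write $W_1=(x/\gamma,\,y/t)^T$ and $v=v_1$. Then $a_1=x+jy$, and adding $h(\gamma,jt)^T$ to $W_1$ changes $x$ by $\gamma^2h$ and $y$ by $jt^2h$. We take $\eta$ small and then $R$ large, and show that a full cycle preserves the region
$$v=\eta(\zeta-\tfrac32),\quad|\zeta|\le\tfrac14,\qquad|x|\le2,\qquad y\ge R .$$

Let $\zeta,x,y$ be the values at the beginning of a cycle, and put $E=4\mu\eta e^{-2y}$. Here $o(\cdot)$ refers to $R\to\infty$. During the cycle $v=O(\eta)$, so every step is effective. By induction over the six steps, $W_1$ moves by $O(E)=o(1)$. For large $R$ we thus have $f(a_1)=\operatorname{sgn}j+O(\eta^2)$.

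Since $c(a)=1-a+O(a^2)$ near 0, each step replaces $v$ by
$$v+\eta\operatorname{sgn}j-\eta v+O(\eta^3).$$
Up to errors $O(\eta)$, the values of $v/\eta$ before the six steps are therefore
$$\zeta-\tfrac32,\quad\zeta-\tfrac12,\quad\zeta+\tfrac12,\quad\zeta+\tfrac32,\quad\zeta+\tfrac12,\quad\zeta-\tfrac12 .\tag{13}$$
Their sum is $6\zeta$, so the cycle replaces $\zeta$ by $(1-6\eta)\zeta+O(\eta^2)$. This preserves $|\zeta|\le1/4$.

By (13), the steps $j=1$ and $j=-1$ have coefficients $h=h_+$ and $h=-h_-$, where
$$\tfrac15Ee^{\mp2x}\le h_\pm\le Ee^{\mp2x}.$$
The other four steps have $|a_1|\ge2y-3$, and hence $h=o(E)$. The changes over the cycle are
$$\Delta y=t^2(h_++h_-)+o(E)>0,\qquad\Delta x=\gamma^2(h_+-h_-)+o(E).$$
Since $e^{-2}<e^2/5$, the sign of $\Delta x$ is opposite to that of $x$ when $1\le|x|\le2$. Also $|\Delta x|\le1$. So the region is preserved.

At every step $v\ne0$ by (13), and the output on the pattern with index $j$ has the sign of $jv$. Exactly three patterns are therefore misclassified. □
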